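\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{propose}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\begin{center}
{\bf THE EXACT ORACLE COMPLEXITY OF MINIMIZING A POSITIVELY HOMOGENEOUS FUNCTIONAL WITH RELATIVE ACCURACY}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

We study the least number of oracle calls with which a first-order method can solve, to a given relative accuracy, the problem
\begin{equation}\label{prob}
f(x)\to\min_{x\in Q}.
\end{equation}
Here $Q\subset\mathbb R^n$ is closed and convex, $0\notin Q$, and $f$ is positively homogeneous of degree 1. We assume that, in the Euclidean norm,
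\begin{equation}\label{round}
f(x)\ge\gamma_0\|x\|,\qquad |f(x)-f(y)|\le M\|x-y\|\qquad\forall\,x,y\in\mathbb R^n,
\end{equation}
where $M>\gamma_0>0$, and we put $\kappa=M/\gamma_0$. The setting is due to Yu.\,E.\,Nesterov \cite{Nes09}. For convex $f$, condition \eqref{round} says that $\partial f(0)$ lies between the balls of radii $\gamma_0$ and $M$ about the origin. Let $f^*>0$ be the optimal value and $X_*$ the solution set. A point $\widehat x\in Q$ has relative accuracy $\gamma$ if
$$f(\widehat x)\le(1+\gamma)f^*.$$

F.\,S.\,Stonyakin, S.\,S.\,Ablaev and I.\,V.\,Baran \cite{SAB} consider this problem alongside two further conditions. One is weak $\beta$-quasi-convexity \cite{HMR}, $\beta\in(0;1]$, with respect to a point $x_*\in X_*$:
\begin{equation}\label{wqc}
\ip{\nabla f(x)}{x-x_*}\ge\beta\,(f(x)-f^*)\qquad\forall\,x\in Q,
\end{equation}
where $\nabla f(x)$ is any Clarke subgradient. Convex functions satisfy it with $\beta=1$. The other is the sharp minimum condition
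\begin{equation}\label{sharp}
f(x)-f^*\ge\alpha\operatorname{dist}(x,X_*)\qquad\forall\,x\in Q.
\end{equation}

For convex $f$, the restarted subgradient method of \cite{Nes09} needs $O(\kappa^2\gamma^{-2})$ calls up to a factor logarithmic in $\kappa$. This overhead was reduced by bisection in \cite{Ric}, and it disappears if the method of \cite{NR} is applied to $f^2$. The faster smoothing schemes of \cite{Nes09,Ric} use an explicit model of $f$ and are not oracle methods. Estimates for a H\"older gradient and for a sharp minimum are given in \cite{SAB}. As far as we know, optimality in relative accuracy has been discussed only up to constant factors, by appeal to the lower bounds of \cite{NY} for general convex functions.

In absolute accuracy the exact complexity is known for Lipschitz convex functions \cite{DT} and for smooth ones \cite{Dro,KF}. Under a sharp minimum, the exact rate of decrease of the distance to the solution is known too \cite{Wang}. These results do not settle problem \eqref{prob}, because homogeneity lets a method compare its iterates with the whole ray through $x_*$. We therefore ask: \emph{exactly how many calls does relative accuracy cost, and how many does homogeneity save?} In each of the three cases we find a method that beats the guarantee inherited from the optimal method for general functions.

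The answer occupies Sections 2--4. In Section 2 we prove that under \eqref{round} and \eqref{wqc} the best relative accuracy that can be guaranteed after $N$ calls equals
$$\frac{\kappa-1}{1+\sqrt{1+\beta^2N}}$$
(Theorems \ref{up1} and \ref{low1}). With $\beta=1$ this is also the exact value for convex functions. In Section 3, $f^2$ is smooth and $Q$ is affine. There the complexity is
$$(\kappa-1)\sqrt{\frac1\gamma-\ln\Bigl(1+\frac1\gamma\Bigr)}$$
up to an additive term logarithmic in this quantity, uniformly in $\kappa$ and $\gamma$ (Corollary \ref{cor2}). In Section 4 we show that under a sharp minimum the best coefficient of $\ln(1/\gamma)$ is $2(M^2-\gamma_0^2)/(\alpha\beta)^2$ up to an additive absolute constant (Theorems \ref{up3} and \ref{low3}). None of the three methods needs $f^*$ or the distance to the solution. Section 5 concludes.

By a \emph{method} we mean a deterministic rule that knows $Q$ and the parameters of the class and produces points $x_0,\dots,x_N\in\mathbb R^n$, where $x_k$ depends on the oracle answers $f(x_j),\nabla f(x_j)$, $j<k$. No linear span condition is imposed. The method \emph{reaches accuracy $\gamma$ in $N$ calls} if one of $x_0,\dots,x_N$ is feasible and has relative accuracy $\gamma$. The \emph{complexity} of a class is the least $N$ for which some method does this on all its problems, in every dimension, whichever subgradients the oracle returns.

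Let $Pr_Q$ be the Euclidean projection onto $Q$ and $\bar x=Pr_Q(0)$. We shall use the following standard facts.

\begin{propose}\label{aux}
Under \eqref{round}, for all $x\in\mathbb R^n$ and $x_*\in X_*$,
$$\ip{\nabla f(x)}{x}=f(x),\qquad\|\nabla f(x)\|\le M,\qquad
\|\bar x\|^2+\|x_*-\bar x\|^2\le\|x_*\|^2\le(f^*/\gamma_0)^2.$$
\end{propose}
\begin{proof}
The first two relations hold at points of differentiability and are preserved by limits and convex combinations. The last follows from $\ip{\bar x}{x_*-\bar x}\ge0$ and \eqref{round}.
\end{proof}

\section{An optimal subgradient method for minimizing a weakly $\beta$-quasi-convex positively homogeneous functional}

Assume \eqref{round} and \eqref{wqc}. Fix $N\ge0$ and put
\begin{equation}\label{par}
\theta=\sqrt{1+\beta^2N},\qquad\rho=\frac{\theta+\kappa}{\theta+1}=1+\frac{\kappa-1}{1+\theta},\qquad
\sigma_0=\dots=\sigma_{N-1}=\frac\beta\theta,\quad\sigma_N=\frac1\theta.
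\end{equation}
Then $1<\rho<\kappa$ and $\sum_{k=0}^N\sigma_k^2=1$. As with the method of \cite{NR} applied to $f^2$, our step is proportional to $f(x_k)$. The difference is that we project onto a translate of $Q$ and return to $Q$ along a ray.

\begin{algorithm}[ht]
\caption{Subgradient method with a shifted feasible set.}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE $N$, $M$, $\gamma_0$, $\beta$.
\STATE $v_0:=\bar x$.
\FOR{$k=0,\dots,N$}
\STATE $u_k:=Pr_Q(v_k-\sigma_k\bar x)$, \quad $w_k:=u_k+\sigma_k\bar x$, \quad $x_k:=w_k/(1+\sigma_k)$.
\STATE If $k<N$, set $v_{k+1}:=w_k-\dfrac{\sigma_k\kappa f(x_k)}{\rho M^2}\,\nabla f(x_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{up1}
The points $x_k$ of Algorithm \ref{alg1} lie in $Q$, and
$$\min_{0\le k\le N}f(x_k)\le\sum_{k=0}^N\sigma_k^2f(x_k)\le\Bigl(1+\frac{\kappa-1}{1+\sqrt{1+\beta^2N}}\Bigr)f^*.$$
\end{theorem}
\begin{proof}
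The point $x_k$ is a convex combination of $u_k$ and $\bar x$, so it is feasible. The vector $\nu=v_k-w_k$ is an outer normal to $Q$ at $u_k$, so $\ip{\nu}{u_k-x_*}\ge0$. Hence
\begin{equation}\label{shift}
\|v_k-x_*\|^2\ge\|w_k-x_*\|^2+2\sigma_k\ip{\nu}{\bar x}+\|\nu\|^2\ge\|w_k-x_*\|^2-\sigma_k^2\|\bar x\|^2.
\end{equation}
Write $f_k=f(x_k)$ and
$$T(s)=(1+\theta)s-\theta f^*,\qquad P(s)=\frac{\kappa s}{\rho M^2}\Bigl(2T(s)-\frac{\kappa s}{\rho}\Bigr).$$
For $k<N$, Proposition \ref{aux} and \eqref{wqc} give
$$\ip{\nabla f(x_k)}{w_k-x_*}\ge\sigma_kf_k+\beta(f_k-f^*)=\sigma_kT(f_k),$$
and therefore
\begin{equation}\label{step}
\|v_{k+1}-x_*\|^2\le\|w_k-x_*\|^2-\sigma_k^2P(f_k).
\end{equation}
For $k=N$ we use $M\|w_N-x_*\|\ge f(w_N)-f^*=\sigma_NT(f_N)\ge0$. Since $T^2\ge A(2T-A)$ for every $A$, this gives $\|w_N-x_*\|^2\ge\sigma_N^2P(f_N)$. Adding this inequality to all of \eqref{shift} and \eqref{step}, we obtain
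$$\sum_{k=0}^N\sigma_k^2P(f_k)\le\|\bar x-x_*\|^2+\|\bar x\|^2\le(f^*/\gamma_0)^2=P(\rho f^*),$$
where the equality uses $T(\rho f^*)=\kappa f^*$. The quadratic $P$ is convex, because $\kappa/\rho<1+\theta$. Also $P(0)=0<P(\rho f^*)$, so $P$ increases strictly on $[\rho f^*;\infty)$. Jensen's inequality now gives $\sum_k\sigma_k^2f_k\le\rho f^*$.
\end{proof}

\begin{remark}
For convex $f$ we have $\theta=\sqrt{N+1}$, and Algorithm \ref{alg1} reads
$$x_0=\bar x,\qquad x_{k+1}=Pr_{Q'}\Bigl(x_k-\frac{\kappa f(x_k)}{(\theta+\kappa)M^2}\nabla f(x_k)\Bigr),\qquad
Q'=\bar x+\frac{\theta}{\theta+1}(Q-\bar x).$$
It thus works on a contracted copy of $Q$, which need not contain any solution. The arithmetic mean of $x_0,\dots,x_N$ can serve as the output. In the nonconvex case, selecting the best point takes the one additional value $f(x_N)$.
\end{remark}

We turn to lower bounds. All of them use a resisting oracle \cite{NY} in the following setting. Let $n\ge2N+3$, let $d$ be a unit vector, $\xi(x)=\ip dx$ and $Q=\{x:\xi(x)=1\}$. For an orthonormal system $e_0,\dots,e_N$ orthogonal to $d$, put $H_k=\{e_k,\dots,e_N\}^\perp$. The vector $e_k$ is chosen only after the method has produced $x_k$, and is taken orthogonal to $d,x_0,\dots,x_k,e_0,\dots,e_{k-1}$. Thus
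\begin{equation}\label{chain}
x_j\in H_k\qquad(0\le j\le k\le N).
\end{equation}
This is legitimate provided that the answer at $x_k$ does not depend on $e_{k+1},\dots,e_N$.

The next statement will also be used in Section 4. Its nonconvex part prescribes gradients by local changes near the query points, a device familiar from lower bounds for finding stationary points \cite{JKL}. Here the changes must preserve homogeneity and \eqref{wqc}.

\begin{propose}\label{resist}
Fix $\beta\in(0;1]$, $\alpha\ge0$ and $c_0\ge\dots\ge c_N>f^*>0$. Suppose that to every system $e_0,\dots,e_N$ there correspond a convex positively homogeneous function $B$ satisfying \eqref{round}, a point $x_*\in Q$, and vectors $g_k(x)$ for $k<N$, $x\in H_k$. Suppose that $g_k(x)$ depends only on $x,e_0,\dots,e_k$, and that
\begin{itemize}
\item[(a)] $B(x_*)=f^*$, $B(x)\ge f^*+\alpha\|x-x_*\|$ on $Q$, and $B\ge c_k$ on $Q\cap H_k$ for $k\le N$;
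\item[(b)] $\|g_k(x)\|\le M$, and $\ip{g_k(x)}{y}\le B(y)$ for all $y\in H_k$, with equality at $y=x$;
\item[(c)] $\ip{g_k(x)}{x_*}\le f^*+(1-\beta)(c_k-f^*)$.
\end{itemize}
Then for every method and every $\varepsilon\in(0;1)$ there are a positively homogeneous $f$, with minimum $f^*$ on $Q$ attained at $x_*$, and an oracle for $f$ such that
$$f(x_k)-f^*\ge(1-\varepsilon)(c_N-f^*)\qquad\text{for all feasible }x_k,\ k\le N.$$
The function $f$ satisfies \eqref{round}, \eqref{wqc} with constants $(1+\varepsilon)M$, $(1-\varepsilon)\gamma_0$, $(1-\varepsilon)\beta$, and $f(x)-f^*\ge(1-\varepsilon)\alpha\|x-x_*\|$ on $Q$. If $\beta=1$, one can take $f$ convex and $\varepsilon=0$.
\end{propose}
\begin{proof}
Write $g_k=g_k(x_k)$. First let $\beta=1$. At $x_k$ the oracle returns $\max_{j\le k}\ip{g_j}{x_k}$ and the first maximizing $g_j$. Put $f(x)=\max\{B(x),\max_{j<N}\ip{g_j}{x}\}$. By \eqref{chain} and (b), $\ip{g_j}{x_k}\le B(x_k)=\ip{g_k}{x_k}$ for $j>k$, so the answers are correct for $f$. By (c), $f(x_*)=f^*$. The remaining claims follow from $f\ge B$ and $\|g_j\|\le M$.

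In the general case the oracle returns $B(x_k)=\ip{g_k}{x_k}$ and $g_k$, with two exceptions. At the origin it returns the zero subgradient, and on a ray from the origin that was queried earlier it repeats the earlier vector. Let $j$ run over the first queries on distinct rays. Put $\xi_+=\max\{\xi,0\}$ and $G=B-f^*\xi_+$. By (a) and homogeneity, $0\le G\le B$ and $G(x_j)>0$. For $\delta\in(0;1)$ define
$$C_j=\Bigl\{x:\frac{\ip{x_j}{x}}{\|x_j\|}\ge(1-\delta)\|x\|\Bigr\},\qquad
\tau_j(x)=\delta\Bigl(\frac{\ip{x_j}{x}}{\|x_j\|}-(1-\delta)\|x\|\Bigr)_+.$$
The function $\tau_j$ is $2\delta$-Lipschitz, vanishes outside $C_j$, and is at most $\delta^2\|x\|$. For small $\delta$ the cones $C_j$ meet only at $0$, and $G(x)\ge b\|x\|$ on them with $b>0$ independent of $\delta$. Set
$$f(x)=\max\bigl\{B(x)-\tau_j(x),\,\min\{\ip{g_j}{x},\,B(x)+\tau_j(x)\}\bigr\}\quad\text{on }C_j,$$
and $f=B$ outside these cones. Then $f$ is positively homogeneous and $(M+2\delta)$-Lipschitz. It equals $\ip{g_j}{\cdot}$ near the open ray through $x_j$. For small $\delta$ we have $|f-B|\le\varepsilon G$, so $f\ge(1-\varepsilon)B$ everywhere and $f-f^*\ge(1-\varepsilon)(B-f^*)$ on $Q$. In particular the origin minimizes $f$ on $\mathbb R^n$, so $0\in\partial f(0)$ and all answers are correct.

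It remains to check \eqref{wqc} with $\beta'=(1-\varepsilon)\beta$. By Proposition \ref{aux} it is equivalent to
\begin{equation}\label{need}
\ip g{x_*}-f^*\le(1-\beta')(f(x)-f^*)\qquad(x\in Q,\ g\in\partial f(x)).
\end{equation}
Every subgradient $g$ of $B$ has $\ip g{x_*}\le B(x_*)=f^*$, which settles the points outside the cones. For $x\in Q\cap C_j$, the sum and maximum rules for Clarke subdifferentials show that $g$ is a convex combination of $g_j$ and of vectors within $2\delta$ of $\partial B(x)$. For the latter vectors the left side of \eqref{need} is at most $2\delta\|x_*\|$. The right side is at least $(1-\beta')(1-\varepsilon)b$, since $\|x\|\ge1$, so \eqref{need} holds for small $\delta$. For $g_j$, (a) and (c) give
$$\xi_+(x_j)\bigl(\ip{g_j}{x_*}-f^*\bigr)\le(1-\beta)G(x_j)<(1-\beta')G(x_j).$$
By continuity and homogeneity, for small $\delta$,
$$\xi_+(x)\bigl(\ip{g_j}{x_*}-f^*\bigr)\le(1-\beta')\bigl(G(x)-\delta^2\|x\|\bigr)\qquad\forall\,x\in C_j.$$
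On $Q$ we have $\xi_+=1$ and $G(x)-\delta^2\|x\|\le f(x)-f^*$, so \eqref{need} follows.
\end{proof}

\begin{theorem}\label{low1}
Let $\gamma<(\kappa-1)/(1+\sqrt{1+\beta^2N})$ and $n\ge2N+3$. For every method there is a problem satisfying \eqref{round} and \eqref{wqc}, with $Q$ a hyperplane, on which it does not reach accuracy $\gamma$ in $N$ calls. This holds even if the method is told $f^*$. For $\beta=1$ the function can be taken convex.
\end{theorem}
\begin{proof}
Scale $f$ so that $\gamma_0=1$ and $M=\kappa$. With $\theta,\rho$ from \eqref{par}, put
$$c=\sqrt{\kappa\rho},\qquad f^*=c/\rho,\qquad m=\sqrt{\kappa^2-c^2},$$
$$B(x)=\max\{\|x\|,\ f^*\xi(x),\ c\,\xi(x)+m\ip{e_N}{x}\},\qquad
x_*=d-\frac{c-f^*}{m}\Bigl(\beta\sum_{k<N}e_k+e_N\Bigr).$$
Since $\theta(\rho-1)=\kappa-\rho$,
$$\|x_*\|^2=1+\frac{\theta^2(\rho-1)^2}{\rho(\kappa-\rho)}=\frac\kappa\rho=(f^*)^2.$$
So all three terms of $B(x_*)$ equal $f^*$. On every $H_k$ we have $B(x)=\max\{\|x\|,c\,\xi(x)\}$. Let $g_k(x)=x/\|x\|$ if $\|x\|>c\,\xi(x)$, and $g_k(x)=c\,d+me_k$ otherwise. Then $\ip{g_k(x)}{x_*}$ is at most $f^*$ in the first case and equals $c-\beta(c-f^*)$ in the second. Thus (a)--(c) hold with $\alpha=0$ and $c_k=c=\rho f^*$.

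For $\beta=1$ the claim now follows from Proposition \ref{resist}. For $\beta<1$, carry out the construction with the constants $M/(1+\varepsilon)$, $\gamma_0/(1-\varepsilon)$, $\beta/(1-\varepsilon)$. The resulting $f$ lies in the required class, and the bound on its relative error tends to $\rho-1>\gamma$ as $\varepsilon\to0$. The number $f^*$ does not depend on the method.
\end{proof}

\begin{corollary}\label{cor1}
The complexity of the class \eqref{round}, \eqref{wqc} equals
$$\left\lceil\frac{(\kappa-1)(\kappa-1-2\gamma)_+}{\beta^2\gamma^2}\right\rceil.$$
The same formula with $\beta=1$ gives the complexity of the convex problems satisfying \eqref{round}.
\end{corollary}

\begin{example}
The best earlier guarantee known to us for convex $f$ comes from applying \cite[Section 2.1]{NR} to $f^2$, with an exact oracle and the optimal step found there. It gives $f(\widehat x)/f^*\le(\kappa+\sqrt{\kappa^2+N+1})/\sqrt{N+1}$. The two formulas lead to the following numbers of calls.
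\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$\kappa$&$\gamma$&Guarantee of \cite{NR}&Corollary \ref{cor1}\\
\hline
1.1&0.01&12220&80\\
2&0.1&439&80\\
10&1&177&63\\
10&0.1&10975&7920\\
\hline
\end{tabular}
\end{center}
The true complexity depends on $\kappa$ and $\gamma$ only through $(\kappa-1)/\gamma$, so the gain is unbounded as $\kappa\to1$. When $\kappa\to\infty$ and $\gamma\to0$ the two counts are asymptotically equal, and in that regime the new information is the lower bound.
\end{example}

\section{An accelerated method for minimizing a smooth positively homogeneous functional on an affine subspace}

In this section $Q$ is an affine subspace, as in \cite{Nes09}, and $f$ is convex and satisfies \eqref{round}. Such an $f$ is not differentiable at the origin, so we impose smoothness on its square. We assume that $p=\nabla(f^2/2)$ exists and
\begin{equation}\label{smooth}
\|p(x)-p(y)\|\le M^2\|x-y\|\qquad\forall\,x,y\in\mathbb R^n.
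\end{equation}
This already implies that $f$ is $M$-Lipschitz. Examples are the norms $\|Ax\|_r$ with $2\le r<\infty$ and $A$ injective. We have $p(x)=f(x)\nabla f(x)$ and $\ip{p(x)}{x}=f(x)^2$. Dividing $f$ by $M$, we assume throughout the section that $M=1$ and $\gamma_0=1/\kappa$. By \cite[Theorem 2.1.5]{Nes04}, for all $x,y$,
\begin{equation}\label{interp}
\|p(y)-p(x)\|^2\le f(y)^2-f(x)^2-2\ip{p(x)}{y-x}\le\|y-x\|^2.
\end{equation}
Let $\Pi$ be the orthogonal projector onto the linear subspace $Q-\bar x$. Smoothness improves the distance estimate of Proposition \ref{aux}.

\begin{propose}\label{dist}
Every $x_*\in X_*$ satisfies $\|x_*-\bar x\|\le(\kappa-1)f^*$.
\end{propose}
\begin{proof}
Put $p_*=p(x_*)$ and $z=x_*-p_*$. Then $\Pi p_*=\Pi\bar x=0$ and $\ip{p_*}{\bar x}=\ip{p_*}{x_*}=(f^*)^2$. By \eqref{round} and \eqref{interp},
$$\|y\|^2/\kappa^2\le(f^*)^2-\|p_*\|^2+\|y-z\|^2\qquad\forall\,y.$$
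The choice $y=\kappa^2z/(\kappa^2-1)$ gives $\|z\|^2\le(\kappa^2-1)((f^*)^2-\|p_*\|^2)$. Since $\|z\|^2=\|x_*-\bar x\|^2+\|\bar x-p_*\|^2$, we obtain
$$\|x_*-\bar x\|^2\le(\kappa^2+1)(f^*)^2-\kappa^2\|p_*\|^2-\|\bar x\|^2=(\kappa-1)^2(f^*)^2-\|\kappa p_*-\bar x\|^2,$$
as required.
\end{proof}

Define
$$\psi(s)=s-\ln(1+s),\qquad\Lambda=(\kappa-1)\sqrt{\psi(1/\gamma)}.$$
On $[0;\infty)$ the function $\psi$ is convex and increasing, with $\psi(0)=0$ and $\psi'(s)=s/(1+s)$. Given $N\ge1$, define $s(t)$ and $\mu(t)$ for $t\in[0;N]$ by
\begin{equation}\label{mu}
c=\frac N{\psi(1/\gamma)},\qquad c\,\psi(s(t))=t,\qquad\mu(t)=2+\frac{c\,s(t)^2}{1+s(t)}.
\end{equation}
Then $s(0)=0$, $s(N)=1/\gamma$, and $\mu'=(s+2)/(s+1)\in(1;2)$ for $t>0$.

\begin{algorithm}[ht]
\caption{Accelerated method with weights adapted to relative accuracy.}\label{alg2}
\begin{algorithmic}[1]
\REQUIRE $N$, $\gamma$, and the numbers $\mu_k=\mu(k)$ from \eqref{mu}.
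\STATE $y_0:=v_0:=\bar x$.
\FOR{$k=0,\dots,N-1$}
\STATE $x_k:=(1-2/\mu_k)\,y_k+(2/\mu_k)\,v_k$, \quad $g_k:=\Pi p(x_k)$.
\STATE $y_{k+1}:=x_k-g_k$, \quad $v_{k+1}:=v_k-\mu_kg_k$.
\ENDFOR
\STATE Output $x_N:=y_N$.
\end{algorithmic}
\end{algorithm}

This has the form of the optimized gradient method \cite{KF}, and we use its usual potential function \cite{PPR}. In that method the weights grow by about 1 per step. Homogeneity allows increments up to 2, at a price which \eqref{mu} balances. That homogeneity-like conditions permit weaker damping was observed for the continuous-time model in \cite{ADR}.

\begin{theorem}\label{up2}
If $N\ge\Lambda$, then Algorithm \ref{alg2} gives $x_N\in Q$ with $f(x_N)\le(1+\gamma)f^*$.
\end{theorem}
\begin{proof}
All points of the algorithm lie in $Q$. Put $f_k=f(x_k)$ and $E_{k+1}=f_k^2-\|g_k\|^2$. The right inequality in \eqref{interp} gives $E_{k+1}\ge f(y_{k+1})^2\ge(f^*)^2$. The left one, with $x=x_k$ and $y=x_{k-1}$, gives
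\begin{equation}\label{I1}
E_k\ge f_k^2+2\ip{g_k}{y_k-x_k}+\|g_k\|^2\qquad(1\le k<N).
\end{equation}
Next apply it with $x=x_k$ and $y=rx_*$, $r>0$. We have $\Pi p(rx_*)=0$ and
$$\ip{p(x_k)}{rx_*-x_k}=r\ip{g_k}{x_*-x_k}+(r-1)f_k^2.$$
Take $r=1/(2-\Delta_k)$, where $\Delta_k=\mu_{k+1}-\mu_k\in(1;2)$. After division by $r$,
\begin{equation}\label{I2}
\frac{(f^*)^2}{2-\Delta_k}\ge\Delta_kf_k^2+2\ip{g_k}{x_*-x_k}+(2-\Delta_k)\|g_k\|^2.
\end{equation}
Let $\lambda_k=\mu_k^2/2-\mu_k\ge0$ and $V_k=\|v_k-x_*\|^2$. Since $\lambda_0=0$, the value of $E_0$ is immaterial. We have
$$(\lambda_k+\mu_k)x_k=\lambda_ky_k+\mu_kv_k,\qquad
2\mu_k\ip{g_k}{x_*-v_k}=V_{k+1}-V_k-2(\lambda_k+\mu_k)\|g_k\|^2.$$
Hence the sum of \eqref{I1} and \eqref{I2} with weights $\lambda_k$ and $\mu_k$ can be written as
$$(\lambda_k+\mu_k\Delta_k)\bigl(E_{k+1}-(f^*)^2\bigr)+V_{k+1}\le\lambda_k\bigl(E_k-(f^*)^2\bigr)+V_k+\mu_kW(\Delta_k)(f^*)^2,$$
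where $W(\Delta)=\frac1{2-\Delta}-\Delta$ is convex and nonnegative on $[1;2)$. Moreover,
$$\lambda_{k+1}-\lambda_k=\Delta_k(\mu_k+\Delta_k/2-1)\le\mu_k\Delta_k.$$
By Jensen's inequality and the monotonicity of $\mu$, $\mu_kW(\Delta_k)\le\int_k^{k+1}\mu W(\mu')\,dt$. Summing over $k$ and using Proposition \ref{dist}, we find
\begin{equation}\label{sum}
\lambda_N\Bigl(\frac{f(y_N)^2}{(f^*)^2}-1\Bigr)\le(\kappa-1)^2+\int_0^N\mu W(\mu')\,dt.
\end{equation}
Here $W(\mu')=1/(s(1+s))$ and $dt=cs\,ds/(1+s)$. With $\bar s=1/\gamma$ the integral equals
$$\int_0^{\bar s}\Bigl(\frac{2c}{(1+s)^2}+\frac{c^2s^2}{(1+s)^3}\Bigr)ds
=\frac{2c\bar s}{1+\bar s}+\frac{c^2\bar s^2(2\bar s+1)}{2(1+\bar s)^2}-c^2\psi(\bar s).$$
On the other hand, $\lambda_N=(\mu_N-2)+(\mu_N-2)^2/2$, so
$$\lambda_N(2\gamma+\gamma^2)=\frac{c(2\bar s+1)}{1+\bar s}+\frac{c^2\bar s^2(2\bar s+1)}{2(1+\bar s)^2}.$$
Finally, $N\ge\Lambda$ means that $c^2\psi(\bar s)\ge(\kappa-1)^2$. So the right side of \eqref{sum} is at most $\lambda_N(2\gamma+\gamma^2)$, which proves the claim.
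\end{proof}

The logarithm in $\Lambda$ is intrinsic to the problem. As in \cite{Dro,GN}, the hard function is a smoothed maximum of linear forms. Here we smooth the square of the maximum, in order to keep homogeneity.

\begin{theorem}\label{low2}
Let $N+\frac12\ln(N+1)+4\le\Lambda$ and $n\ge2N+3$. For every method there is a convex problem satisfying \eqref{round} and \eqref{smooth}, with $Q$ a hyperplane, on which it does not reach accuracy $\gamma$ in $N$ calls.
\end{theorem}
\begin{proof}
\emph{1. The function.} In this proof $\rho=1+\gamma$. Since $\Lambda\ge4$ and $\psi(s)\le s^2$, we have $\rho<\kappa$. Put
$$\omega=\frac\kappa{\kappa-\rho},\qquad\tau=\frac{\psi(1/(\omega\gamma))}{N+2},\qquad w=(\kappa\rho-1)^{-1/2}.$$
For $i=0,\dots,N+1$ define $s_i>0$ by $\psi(s_i)=(i+1)\tau$, and let $w_i=w(1+1/s_i)$. The $w_i$ decrease, and $s_{N+1}=1/(\omega\gamma)$. For $i\le N$ put $b_i=\sqrt{w_i/w_{i+1}-1}$ and $q_i=w_id+b_ie_i$. Define
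$$h(z)=\max\Bigl\{\frac{\|z\|}{\sqrt{\kappa^2-1}},\ w\xi(z),\ \ip{q_0}z,\dots,\ip{q_N}z\Bigr\},\qquad
f(x)=\min_z\sqrt{h(z)^2+\|x-z\|^2}.$$
The function $f$ is convex and positively homogeneous. The first term of $h$ gives $f(x)\ge\|x\|/\kappa$. The function $f^2/2$ is the Moreau envelope of $h^2/2$, so \eqref{smooth} holds with $M=1$, and $p(x)=x-z$ for the minimizing $z$.

\emph{2. The answer at $x\in H_k$ depends only on $x,e_0,\dots,e_k$.} At $x=0$ the oracle returns zeros, so let $x\ne0$. Let $h_k$ be $h$ without the terms $q_i$, $i>k$, and let $z$ minimize $h_k(z)^2+\|x-z\|^2$. Then $x-z\in h_k(z)\,\partial h_k(z)$. In particular $z\ne0$, and $(x-z)/h_k(z)$ is a convex combination of a positive multiple of $z$ and of $wd,q_0,\dots,q_k$. Taking inner products with the $e_i$, we get
$$\ip{e_i}z=0\quad(i>k),\qquad\ip{e_k}z\ge-b_kh_k(z).$$
Therefore $h_k(z)\ge\ip{q_k}z\ge w_k\xi(z)-b_k^2h_k(z)$, that is, $h_k(z)\ge w_{k+1}\xi(z)$. For $i>k$ it follows that $\ip{q_i}z=w_i\xi(z)\le h_k(z)$. So $h(z)=h_k(z)$. Since $h\ge h_k$, the same $z$ is the minimizer for $h$. We may thus choose the $e_k$ so that \eqref{chain} holds.

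\emph{3. The values reached by the method.} Let $x\in Q\cap H_N$ and let $z$ be the corresponding minimizer. Then
$$w_N=\ip{q_N}x\le h(z)+\|q_N\|\,\|x-z\|\le\sqrt{1+\|q_N\|^2}\,f(x).$$
Since $1+\|q_N\|^2=w_N^2+w_N/w_{N+1}$, this gives
\begin{equation}\label{val}
\frac1{f(x)^2}\le1+\frac1{w_Nw_{N+1}}<1+\frac{\kappa\rho-1}{(1+\omega\gamma)^2}\le\frac\kappa\rho.
\end{equation}
The last step uses $(1+\omega\gamma)^2\ge1+\omega(\rho^2-1)=\rho(\kappa\rho-1)/(\kappa-\rho)$.

\emph{4. The optimal value.} The vector $\tilde z=d-\sum_{i=0}^N(w_i-w)b_i^{-1}e_i$ satisfies $\ip{q_i}{\tilde z}=w$ for all $i$, and
$$\|\tilde z\|^2=1+w^2S,\qquad S=\sum_{i=0}^N\frac{1+s_{i+1}}{s_i(s_{i+1}-s_i)}.$$
We show in step 5 that $S\le\kappa(\kappa-\rho)$. Then $\|\tilde z\|^2\le(\kappa^2-1)w^2$, so $h(\tilde z)=w$. Taking $z=\tilde z/(1+w^2)$ and $x=z+w^2d/(1+w^2)\in Q$, we obtain
$$(f^*)^2\le\frac{w^2}{1+w^2}=\frac1{\kappa\rho}.$$
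Together with \eqref{val}, this gives $f(x_k)>\rho f^*$ for all feasible $x_k$, $k\le N$.

\emph{5. The estimate of $S$.} Convexity of $\psi$ gives $\tau\le(s_{i+1}-s_i)s_{i+1}/(1+s_{i+1})$ and $s_{i+1}/s_i\le(i+2)/(i+1)$. Hence
$$S\le\frac1\tau\sum_{i=0}^N\frac{i+2}{i+1}\le\frac{(N+2)(N+2+\ln(N+1))}{\psi(1/(\omega\gamma))}\le\frac{(\Lambda-2)^2}{\psi(1/(\omega\gamma))}.$$
Write $s=1/\gamma$. We have $\psi(s)=s\int_0^1\frac{t\,dt}{\gamma+t}$ and $\omega\psi(s/\omega)=s\int_0^1\frac{t\,dt}{\omega\gamma+t}$. Chebyshev's integral inequality for an increasing and a decreasing factor yields
$$0\le\psi(s)-\omega\psi(s/\omega)\le s\int_0^1\frac t{\gamma+t}\cdot\frac{(\omega-1)\gamma}{\gamma+t}\,dt\le\psi(s)(\omega-1)\gamma\ln(1+s).$$
Since $\kappa(\kappa-\rho)=\omega(\kappa-\rho)^2$ and $\sqrt u\ge u$ on $[0;1]$, it follows that
\begin{align*}
\sqrt{\kappa(\kappa-\rho)\psi(s/\omega)}&\ge(\kappa-\rho)\sqrt{\psi(s)}\,\bigl(1-(\omega-1)\gamma\ln(1+s)\bigr)\\
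&=\Lambda-\gamma\sqrt{\psi(s)}-\rho\gamma\ln(1+s)\sqrt{\psi(s)}\ \ge\ \Lambda-2.
\end{align*}
In the last step we used $\rho\gamma=(1+s)/s^2$ and the fact that both $\sqrt{\psi(s)}$ and $\ln(1+s)$ are at most $s/\sqrt{1+s}$. Thus $S\le\kappa(\kappa-\rho)$.
\end{proof}

\begin{corollary}\label{cor2}
For all $\kappa>1$ and $\gamma>0$, the complexity $N_*$ of convex problems with affine $Q$ satisfying \eqref{round} and \eqref{smooth} obeys
$$\Lambda-\tfrac12\ln(\Lambda+2)-4<N_*\le\lceil\Lambda\rceil.$$
\end{corollary}

\begin{remark}
The guarantee of \cite{KF} is exactly optimal in absolute accuracy \cite{Dro}. Applied to $f^2/2$ with the distance bound $f^*/\gamma_0$, it requires about $\kappa\sqrt{2/(2\gamma+\gamma^2)}$ calls. Corollary \ref{cor2} replaces $\kappa$ by $\kappa-1$ and also changes the dependence on $\gamma$. For instance, $f(\widehat x)\le2f^*$ costs about $0.554(\kappa-1)$ calls instead of $0.816\kappa$.
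\end{remark}

\section{On the best linear rate for positively homogeneous problems with a sharp minimum}

Let $Q$ again be any closed convex set with $0\notin Q$. Assume \eqref{round}, \eqref{sharp} with $\alpha>0$, and \eqref{wqc} for every $x_*\in X_*$. For convex $f$ and known $f^*$, Corollary 3.3 of \cite{SAB} shows that Polyak's step \cite{Pol} reaches accuracy $\gamma$ in about $2(M/\alpha)^2\ln(2\kappa/\gamma)$ calls. For general convex functions, no method that stays in the span of the subgradients can improve the underlying rate $(1-\alpha^2/M^2)^{k/2}$ \cite{Wang}. We show that for homogeneous functions the role of $M^2$ is played by
$$m^2=M^2-\gamma_0^2.$$

Put $S=m^2+2\alpha^2\beta^2$, $t=\alpha^2\beta^2/S\le1/2$ and $q=\sqrt{1-t}$. Define
$$\delta_k=\max\Bigl\{\frac{q^k}{\gamma_0},\frac\gamma\alpha\Bigr\},\qquad
\eta_k=\frac{\alpha\beta\delta_k}{S(1+\alpha\delta_k)},\qquad\sigma_k=\gamma_0^2\eta_k,$$
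and consider the method
\begin{equation}\label{alg3}
z_0=\bar x,\qquad x_k=Pr_Q\Bigl(\frac{z_k}{1+\sigma_k}\Bigr),\qquad z_{k+1}=(1+\sigma_k)x_k-\eta_kf(x_k)\nabla f(x_k).
\end{equation}
Like the geometrically decreasing steps of \cite{Gof}, it uses $\alpha$ in place of $f^*$. The term $\sigma_kx_k$ cancels a part of the step that is known to be radial.

\begin{theorem}\label{up3}
Method \eqref{alg3} produces a point $x_k$ of relative accuracy $\gamma$ with
$$k\le\Bigl(\frac{M^2-\gamma_0^2}{\alpha^2\beta^2}+2\Bigr)\Bigl(1+2\Bigl(\ln\frac\alpha{\gamma\gamma_0}\Bigr)_+\Bigr)+1.$$
\end{theorem}
\begin{proof}
Let $x_*$ be a solution nearest to $z_k$. The projection inequality $\ip{(1+\sigma_k)x_k-z_k}{x_k-x_*}\le0$ gives
$$\|x_k-x_*\|^2+2\sigma_k\ip{x_k}{x_k-x_*}\le\|z_k-x_*\|^2-\|z_k-x_k\|^2.$$
By Proposition \ref{aux} and $\gamma_0\|x_k\|\le f(x_k)$,
$$\|\sigma_kx_k-\eta_kf(x_k)\nabla f(x_k)\|^2\le\eta_k^2f(x_k)^2(\gamma_0^2-2\gamma_0^2+M^2)=\eta_k^2f(x_k)^2m^2.$$
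Write $D_k=\operatorname{dist}(z_k,X_*)/f^*$, $r=\|z_k-x_k\|/f^*$, $\varphi=f(x_k)/f^*-1$ and $h=\eta_k(1+\varphi)$. Expanding $\|z_{k+1}-x_*\|^2$ and using \eqref{wqc}, we obtain
$$D_{k+1}^2\le\Phi(h):=D_k^2-r^2-2h\beta\varphi+h^2m^2.$$
Condition \eqref{sharp} gives $D_k\le r+\varphi/\alpha$.

We prove by induction that $D_k\le\delta_k$. For $k=0$ this follows from Proposition \ref{aux}. The number $h$ is the convex combination of $h'=\alpha\beta\delta_k/S$ and $h''=\beta\varphi/S$ with weights proportional to $1$ and $\alpha\delta_k$. As $\Phi$ is convex and $q\delta_k\le\delta_{k+1}$, it suffices to bound $\Phi(h')$ and $\Phi(h'')$ by $q^2\delta_k^2$.

For $h'$, use $\varphi\ge\alpha(D_k-r)$ and maximize over $r$:
$$\Phi(h')\le D_k^2-2h'\alpha\beta D_k+(h')^2(m^2+\alpha^2\beta^2)=D_k^2-2t\delta_kD_k+tq^2\delta_k^2.$$
The right side is convex in $D_k$ and is at most $q^2\delta_k^2$ at both $D_k=0$ and $D_k=\delta_k$. For $h''$, we have
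$$\Phi(h'')=D_k^2-r^2-t(1+2t)(\varphi/\alpha)^2\le D_k^2-t\,(r+\varphi/\alpha)^2\le q^2D_k^2.$$
The middle step is the Cauchy--Schwarz inequality together with $1+\frac1{t(1+2t)}\le\frac1t$, which holds for $t\le1/2$. The induction is complete.

For $k\ge k_0=\lceil\frac2t(\ln\frac\alpha{\gamma\gamma_0})_+\rceil$ we have $\delta_k=\gamma/\alpha$. If $\varphi>\gamma$ at such a step, then $h'\le h\le h''$. Hence $hm^2\le\beta\varphi$, and
$$D_{k+1}^2\le D_k^2-h\beta\varphi<D_k^2-t\gamma^2/\alpha^2.$$
Since $D_{k_0}^2\le\gamma^2/\alpha^2$, this can happen for fewer than $1/t$ consecutive steps starting from $k_0$. So some $k\le k_0+1/t$ has $\varphi\le\gamma$.
\end{proof}

\begin{theorem}\label{low3}
Let $\alpha^2<M^2-\gamma_0^2$, and let $N_*(\gamma)$ be the complexity of the class considered in this section. Then
$$\frac{2(M^2-\gamma_0^2)}{\alpha^2\beta^2}-2\le\liminf_{\gamma\to0}\frac{N_*(\gamma)}{\ln(1/\gamma)}
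\le\limsup_{\gamma\to0}\frac{N_*(\gamma)}{\ln(1/\gamma)}\le\frac{2(M^2-\gamma_0^2)}{\alpha^2\beta^2}+4.$$
The same holds if $f^*$ is known, and, with $\beta=1$, for the convex problems of the class.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem \ref{up3}. For the lower bound fix $m_1\in(\alpha;m)$ and put $q_1=\sqrt{1-\alpha^2\beta^2/m_1^2}$. Choose $R>0$, independent of $N$, so small that $f^*=\gamma_0\sqrt{1+R^2}$ satisfies
\begin{equation}\label{small}
(f^*+\alpha R)^2+m_1^2\le M^2.
\end{equation}
In the setting of Proposition \ref{resist}, put $R_k=Rq_1^k$, $c_k=f^*+\alpha R_k$ and
$$x_*=d-\frac{\alpha\beta}{m_1}\sum_{k<N}R_ke_k-R_Ne_N,\qquad
B(x)=\max\{\gamma_0\|x\|,\ f^*\xi(x)+\alpha\|x-\xi(x)x_*\|\}.$$
Let $x_*^k$ be the projection of $x_*$ onto $H_k$. It depends only on $e_0,\dots,e_{k-1}$. Telescoping gives $\|x_*-x_*^k\|=R_k$ and $\|x_*^k-d\|^2=R^2-R_k^2$. In particular $\gamma_0\|x_*\|=f^*$, and (a) holds. The subgradients of the second term of $B$ have the form $(f^*-\alpha\ip u{x_*})d+\alpha u$ with $u\perp d$, $\|u\|\le1$. So $B$ is $M$-Lipschitz by \eqref{small}.

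Let $x\in H_k$, $k<N$. If the first term of $B(x)$ is strictly larger than the second, put $g_k(x)=\gamma_0x/\|x\|$. Then (b) and (c) are immediate. Otherwise note that
$$\|y-\xi(y)x_*\|^2=\|y-\xi(y)x_*^k\|^2+R_k^2\,\xi(y)^2\qquad\forall\,y\in H_k.$$
Let $(u,\upsilon)\in\mathbb R^n\times\mathbb R$ be the unit vector in the direction of $(x-\xi(x)x_*^k,\ R_k\xi(x))$, or zero if this pair vanishes. Then $u\in H_k$ and $u\perp d$. Put
$$g_k(x)=\bigl(f^*-\alpha\ip u{x_*^k}+\alpha\upsilon R_k\bigr)d+\alpha u+m_1\upsilon e_k.$$
The coefficient of $d$ is at most $f^*+\alpha R$ in absolute value, and the remaining part has norm at most $m_1$. So $\|g_k(x)\|\le M$ by \eqref{small}. For $y\in H_k$,
$$\ip{g_k(x)}y=f^*\xi(y)+\alpha\bigl(\ip u{y-\xi(y)x_*^k}+\upsilon R_k\xi(y)\bigr)\le B(y),$$
with equality at $y=x$. This is (b). Finally, $\ip{g_k(x)}{x_*}=f^*+(1-\beta)\alpha\upsilon R_k$, which gives (c).

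By Proposition \ref{resist}, every method can be held to a relative error of at least $(1-\varepsilon)\alpha Rq_1^N/f^*$. Reaching accuracy $\gamma$ therefore requires
$$N\ge\frac{\ln(1/\gamma)-C}{\ln(1/q_1)},\qquad\text{where}\quad\frac1{\ln(1/q_1)}\ge\frac{2m_1^2}{\alpha^2\beta^2}-2$$
and $C$ does not depend on $\gamma$. For $\beta=1$ take $\varepsilon=0$ and let $m_1\to m$. For $\beta<1$ carry out the same argument with the constants $M/(1+\varepsilon)$, $\gamma_0/(1-\varepsilon)$, $\beta/(1-\varepsilon)$, $\alpha/(1-\varepsilon)$, so that $f$ lies in the required class, and then let $\varepsilon\to0$.
\end{proof}

\section{Conclusion}

We have determined the exact oracle complexity of minimizing a positively homogeneous functional with relative accuracy, both for convex and for weakly $\beta$-quasi-convex functionals. For smooth functionals on an affine subspace the complexity is found up to an additive logarithm, and under a sharp minimum the coefficient of $\ln(1/\gamma)$ is found up to an additive constant. In all three cases the saving comes from Euler's identity, which fixes the radial component of every subgradient.

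The lower bounds concern deterministic methods in dimension $n\ge2N+3$, and the methods use the constants of the class. We do not know whether the bound of Theorem \ref{up1} can be attained without knowing $\gamma_0$, or whether Theorem \ref{up2} extends to every closed convex $Q$. It would also be of interest to find the sharp constants for the intermediate H\"older classes of \cite{SAB}, together with a universal method that attains them.

\end{document}
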